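# Distribution-Free Rates for Kernel PCA and Its Suboptimality for Smooth Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected excess reconstruction error of kernel PCA with $d$ components and $n$ observations, when a bounded kernel is fixed and the distribution is arbitrary. There are two main results. (1) We bound this error in terms of the worst-case approximation errors of the kernel, with no eigengap and no logarithmic factor. (2) For $n\ge 4d$, one of the two terms of the bound can be removed by appending to the sample some points chosen without looking at the data. For every sequence of approximation errors satisfying a doubling condition, there is a kernel for which both bounds are sharp, the second one among all estimators.

For Sobolev and Matérn kernels of order $s>3D/2$ on $[0,1]^D$, put $\beta=2s/D-1$. In the range $c\,n^{1/(\beta+1)}\le d\le n/4$, with $c$ depending on the kernel, the minimax rate is $d^{-\beta}(d/n)^{1/\beta}$. The modified procedure attains it, whereas the worst-case error of kernel PCA is of order $1/n$.

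We also bound the error of tail sums of Gram matrix eigenvalues, and extend the upper bounds on the reconstruction error to empirically centered data.

## 1 Introduction

Kernel PCA (Schölkopf, Smola and Müller, 1998) maps $n$ observations into a reproducing kernel Hilbert space and projects on the $d$ leading eigenvectors of their empirical covariance operator. Its quality is measured by the excess of its reconstruction error over that of the best $d$-dimensional subspace. For a kernel bounded by $M$, the analysis of Shawe-Taylor, Williams, Cristianini and Kandola (2005) gives a bound of order $M\sqrt{d/n}$. Blanchard, Bousquet and Zwald (2007) obtained faster rates in $n$, with a constant involving the inverse eigengap. They pointed out that these bounds eventually grow with $d$ although the reconstruction error can only decrease. They asked how the estimation error really behaves when $n$ is fixed and $d$ varies.

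Later work has mostly sharpened the bounds by restricting the distribution, through sub-Gaussian features or an eigengap (Reiß and Wahl, 2020; El Hanchi, Erdogdu and Maddison, 2025). The user of a kernel method, however, chooses the kernel and has no control over the distribution. We therefore fix the kernel, allow every distribution, and ask two questions. How does the error of kernel PCA depend on $d$ and $n$? Can another method do better?

Our answers involve one sequence attached to the kernel. Let $\omega_j$ bound the optimal $j$-dimensional reconstruction error of every distribution; the squared Kolmogorov widths of the set of feature vectors are such bounds. Define

$$\Phi_n(m)=\sum_{j=0}^{m-1}\min\left\{\frac{\omega_m}{m},\ \sqrt{\frac{\omega_m\,\omega_j}{m\,n}}\right\},\qquad \Theta_n(m)=\frac1n\sum_{j=0}^{m-1}\omega_j ,\tag{1}$$

and put $m=\lceil d/2\rceil$. We prove the following.

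- The expected excess error of kernel PCA is at most a universal multiple of $\Phi_n(m)+\Theta_n(m)$, for every distribution. For the Gaussian kernel on a bounded subset of $\mathbb R^D$, this gives a bound of order $e^{-cd^{1/D}}n^{-1/2}+n^{-1}$, which decreases with $d$.

- The term $\Theta_n$ can be avoided. For $n\ge4d$, running kernel PCA on the sample together with $O(d)$ fixed *landmarks* gives the bound $\Phi_n(m)$ alone. The landmarks play the role of the pseudo-counts in Laplace's rule of succession.

- If $\omega_{2j}\ge c\,\omega_j$ for all $j$, neither bound can be improved in terms of $(\omega_j)$. For a suitable kernel, the first is the order of the worst-case error of kernel PCA and the second is the minimax rate.

- The gap between the two occurs for standard kernels. Take a Sobolev kernel with $\beta=2s/D-1>2$, so that $\omega_d$ is of order $d^{-\beta}$. To guarantee an excess error $\varepsilon d^{-\beta}$ with $\varepsilon\le1$ and $d\ge2$, kernel PCA needs at least of order $d^{\beta}/\varepsilon$ observations. With landmarks, of order $d/\varepsilon^{\beta}$ suffice. The corresponding rate is minimax for $c\,n^{1/(\beta+1)}\le d\le n/4$. For periodic Sobolev kernels of integer order with $\beta\le2$, the minimax rate is instead $d^{-\beta}\sqrt{d/n}$ up to logarithms, for $d$ between a power of $\log n$ and $n/4$.

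For an arbitrary distribution, the empirical covariance need not be comparable with the true one at the level of the $d$-th eigenvalue. We bypass this difficulty with a perturbation inequality that requires no smallness condition. Its remainder is evaluated by a leave-one-out argument, and no matrix concentration inequality is used.

All our bounds are in expectation, and the landmarks require knowledge of the input space. We do not determine the minimax rate of every individual kernel; Section 5 lists what remains open.

Section 2 gives the framework and constructs the landmarks. Section 3 contains the general inequalities and the result on Gram matrices. Section 4 applies them to kernel PCA and states the lower bounds, which are proved in the appendices.

## 2 Preliminaries

### 2.1 Operators and eigenvalue formulas

Let $\mathcal H$ be a separable real Hilbert space. We write $f\otimes f$ for the operator $h\mapsto\langle f,h\rangle f$, and $\langle A,B\rangle=\operatorname{tr}AB$. For self-adjoint operators, $A\le B$ refers to the semidefinite order, and a scalar stands for that multiple of the identity. The Ky Fan norm $\|A\|_{(r)}$ is the sum of the $r$ largest singular values. The set of subspaces of dimension at most $d$ is $\mathcal V_d$, and $\Pi_V$ is the orthogonal projector on $V$.

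For a positive trace-class operator $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues, padded with zeros. By Fan's formula,

$$\tau_d(A):=\sum_{i>d}\lambda_i(A)=\min_{V\in\mathcal V_d}\langle\Pi_{V^\perp},A\rangle .$$

Thus $\tau_d$ is concave and nondecreasing. The minimum is attained at the *leading subspace* of $A$, spanned by eigenvectors for the positive ones among $\lambda_1(A),\dots,\lambda_d(A)$. Ties are broken measurably. If $N$ projects on the orthogonal complement of this subspace, then

$$N\le(\lambda_{d+1}(A)+t)\,(A+t)^{-1}\qquad(t>0).\tag{2}$$

If $B\ge0$ has rank at most $r$, Weyl's inequality $\lambda_{i+r}(A+B)\le\lambda_i(A)$ gives

$$\tau_d(A+B)\le\tau_d(A)+r\,\lambda_{d+1}(A+B).\tag{3}$$

### 2.2 Framework and assumptions

Let $k$ be a positive semidefinite kernel on a measurable space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$ and features $\varphi_x=k(x,\cdot)$. For a finite measure $Q$ of total mass $|Q|$, set $C_Q=\int\varphi_x\otimes\varphi_x\,dQ(x)$ and $\tau_d(Q)=\tau_d(C_Q)$. Assumption **(A)** consists of the following two conditions.

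**(A1)** *$\mathcal H$ is separable and $x\mapsto\varphi_x$ is measurable.*

**(A2)** *The numbers $\omega_0\ge\omega_1\ge\cdots>0$ satisfy $\sup_xk(x,x)\le\omega_0$, and $\tau_j(P)\le\omega_j$ for every $j$ and every probability $P$ on $\mathcal X$.*

Any kernel bounded by $M$ satisfies (A2) with $\omega_j=M$. More generally, it suffices that for each $j$ some $F\in\mathcal V_j$ satisfies $\sup_x\|\Pi_{F^\perp}\varphi_x\|^2\le\omega_j$. We use (A2) through the following immediate consequences, valid for $j\ge0$, $l\ge1$ and $t>0$:

$$\tau_j(Q)\le|Q|\,\omega_j,\qquad \lambda_{j+l}(C_Q)\le\frac{|Q|\,\omega_j}{l},\qquad \operatorname{tr}\big[C_Q(C_Q+t)^{-1}\big]\le j+\frac{|Q|\,\omega_j}{t}.\tag{4}$$

**Sobolev kernels.** We call $k$ a *Sobolev kernel of order $s>D/2$* if $\mathcal X$ is the cube $[0,1]^D$ or the torus $\mathbb R^D/\mathbb Z^D$, and $\mathcal H=H^s(\mathcal X)$ with an equivalent norm. Examples are the Matérn kernel with smoothness parameter $s-D/2$ and the periodic kernel

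$$k(x,y)=\sum_{\xi\in\mathbb Z^D}(1+|\xi|^2)^{-s}e^{2\pi i\,\xi\cdot(x-y)}.\tag{5}$$

For these kernels (A2) holds with

$$\omega_j=c_k\,(j+1)^{-\beta},\qquad\beta=2s/D-1 .$$

Indeed, on the torus, the functions whose Fourier coefficients vanish for $|\xi|_\infty\le q$ form a subspace $F^\perp$ of codimension $(2q+1)^D$. By the Cauchy–Schwarz inequality they satisfy $f(x)^2\le c\,q^{D-2s}\|f\|^2$, which bounds $\|\Pi_{F^\perp}\varphi_x\|^2$. On the cube, first apply a bounded linear extension to a larger torus.

**The Gaussian kernel.** Let $k(x,y)=e^{-|x-y|^2/2\sigma^2}$ on a bounded subset of $\mathbb R^D$. Keeping the Taylor features of degree less than $q$ uses at most $q^D$ dimensions. The squared residual at $x$ is the probability that a Poisson variable with mean $|x|^2/\sigma^2$ is at least $q$. Hence (A2) holds with $\omega_j=c_k\,e^{-j^{1/D}}$.

**Notation.** The sample $X_1,\dots,X_n$ is i.i.d. with law $P$ and has empirical measure $P_n$. We write $C=C_P$ and $C_n=C_{P_n}$. Their nonzero eigenvalues are those of the kernel integral operator on $L_2(P)$ and of the normalized Gram matrix $(k(X_i,X_j)/n)$, respectively. Given $d\ge1$, we set throughout

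$$m=\lceil d/2\rceil,\qquad\mu=\omega_m/m,\qquad\nu=n\mu,\qquad\Phi=\Phi_n(m),\qquad\Theta=\Theta_n(m).$$

Thus $\Phi=\mu\sum_{j<m}\min\{1,\sqrt{\omega_j/\nu}\}$. Since $d+1\ge2m$, (4) gives

$$\lambda_{d+1}(C_Q)\le|Q|\,\mu\quad\text{for every finite measure }Q.\tag{6}$$

This applies in particular to empirical measures.

### 2.3 Leverages and landmarks

Under an arbitrary distribution, individual ridge leverage scores can be large. The next lemma shows that the large ones have a small total. Both lemmas of this subsection are proved in Appendix A.1.

**Lemma 2.1.** *Assume (A), and let $j\ge0$ and $t>0$.*

*(i) Let $Q$ be a finite measure, $S\ge C_Q+t$ and $\ell(x)=\langle\varphi_x,S^{-1}\varphi_x\rangle$. Then*
$$\int_{\{\ell>2\omega_j/t\}}\ell\,dQ\le2j .$$

*(ii) Let $(x_i)$ be a finite family of points and $\Sigma\ge\sum_i\varphi_{x_i}\otimes\varphi_{x_i}+t$. Put $h_i=\langle\varphi_{x_i},\Sigma^{-1}\varphi_{x_i}\rangle$ and $g_i=h_i/(1-h_i)$. Then*
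$$\sum_{i:\ g_i>8\omega_j/t}h_i\le2j .$$

To a list of points $z_1,\dots,z_L$, with repetitions allowed, associate
$$\Sigma_0=\nu+\sum_{l=1}^L\varphi_{z_l}\otimes\varphi_{z_l},\qquad v(x)=\langle\varphi_x,\Sigma_0^{-1}\varphi_x\rangle .$$
The quantity $\nu\,v(x)$ is the posterior variance at $x$ of a Gaussian process observed at the $z_l$ with noise variance $\nu$, so it can be computed from kernel evaluations. Start from the empty list and repeat the following:

1. If some listed point has $v(z_l)<1/3$, delete it.
2. Otherwise, if some $x\in\mathcal X$ has $v(x)>1$, append it.
3. Otherwise, stop.

The points of the final list are the *landmarks*. This rule is a variant of the exchange algorithms for D-optimal design (Kiefer and Wolfowitz, 1960; Fedorov, 1972).

**Lemma 2.2.** *Assume (A) and $n\ge4d$. The procedure stops after finitely many steps, and its output satisfies*
$$\sup_x v(x)\le1,\qquad L\le12m,\qquad L\mu\le24\,\Phi .$$

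## 3 General Results on Empirical Covariance Operators

### 3.1 A relative perturbation bound

For a self-adjoint trace-class operator $\Delta$ with all eigenvalues less than one, define
$$F(\Delta)=\|\Delta\|_{(2d)}+\operatorname{tr}\big[\Delta^2(1-\Delta)^{-1}\big].$$
This function is convex, because $\Delta^2(1-\Delta)^{-1}=(1-\Delta)^{-1}-1-\Delta$ and inversion is operator convex.

**Lemma 3.1.** *Let $T,T'$ be positive trace-class operators with $\lambda_{d+1}(T)\le\kappa\mu$ and $\lambda_{d+1}(T')\le\kappa\mu$. Let $N,N'$ project on the orthogonal complements of their leading subspaces. Put $S=T+\mu$ and $\Delta=S^{-1/2}(T-T')S^{-1/2}$. Then*
$$\langle N'-N,\,T-T'\rangle\le(\kappa+1)\,\mu\,F(\Delta).$$

*Proof.* We have $T'+\mu=S^{1/2}(1-\Delta)S^{1/2}$, so $F(\Delta)$ is defined. Set
$$B=\frac{S^{1/2}(N'-N)S^{1/2}}{(\kappa+1)\mu}.$$
We must show that $\langle B,\Delta\rangle\le F(\Delta)$. The operator $B$ has rank at most $2d$. Applying (2) to $T$ and to $T'$ gives $-1\le B\le(1-\Delta)^{-1}$.

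Split $B$ and $\Delta$ into positive and negative parts. Let $r_\pm$ be the rank of $B_\pm$, and let $e_i=\lambda_i(\Delta_+)$. The min-max principle gives $\lambda_i(B_+)\le1/(1-e_i)$ and $\lambda_i(B_-)\le1$. By von Neumann's trace inequality,
$$\langle B,\Delta\rangle\le\langle B_+,\Delta_+\rangle+\langle B_-,\Delta_-\rangle\le\sum_{i\le r_+}\Big(e_i+\frac{e_i^2}{1-e_i}\Big)+\sum_{i\le r_-}\lambda_i(\Delta_-).$$
Since $r_++r_-\le2d$, the right-hand side is at most $F(\Delta)$. □

### 3.2 Expected size of the perturbation

We treat two cases together.

**Plain case.** Set $C_0=0$ and $b_j=\omega_j/\nu$.

**Augmented case.** Assume $n\ge4d$. Set $C_0=\frac1n\sum_l\varphi_{z_l}\otimes\varphi_{z_l}$, where the $z_l$ are the landmarks, and $b_j=\min\{1,\omega_j/\nu\}$.

In both cases $b_m=\omega_m/\nu=m/n$. We put
$$S=C+C_0+\mu,\qquad\Delta=S^{-1/2}(C-C_n)S^{-1/2},\qquad\ell(x)=\langle\varphi_x,S^{-1}\varphi_x\rangle .$$

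**Proposition 3.2.** *Under (A), in both cases and for every $P$,*
$$\max\Big\{\mathbb E\|\Delta\|_{(2d)},\ \Big(\frac1n\int\ell^2dP\Big)^{1/2}\Big\}\le7\sum_{j<m}\sqrt{b_j},\tag{7}$$
$$\mathbb E\operatorname{tr}\big[\Delta^2(1-\Delta)^{-1}\big]\le24\sum_{j<m}b_j .\tag{8}$$

*Proof of (7).* The operator $\Delta$ is a centered average of independent rank-one operators. Therefore
$$\mathbb E\Delta^2\le Y:=\frac1n\,S^{-1/2}C_{\ell P}\,S^{-1/2},\qquad\operatorname{tr}Y=\frac1n\int\ell^2dP,$$
where $\ell P$ is the measure with density $\ell$ with respect to $P$. The key point is that (A2) also applies to this reweighted measure.

Let $Q_j$ be the restriction of $\ell P$ to $\{\ell>2\omega_j/\mu\}$. Lemma 2.1(i) gives $|Q_j|\le2j$. Since $S^{-1/2}CS^{-1/2}\le1$, we have
$$Y\le\frac{2\omega_j}{\nu}+\frac1nS^{-1/2}C_{Q_j}S^{-1/2}.$$
Using $S\ge\mu$ and (4), we obtain
$$\lambda_{2j+1}(Y)\le\frac{2\omega_j}{\nu}+\frac{2j\,\omega_j}{(j+1)\nu}\le\frac{4\omega_j}{\nu}.$$
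In the augmented case we also have $nS\ge\Sigma_0$, so $\ell\le n$ and $Y\le1$. In both cases, therefore, $\lambda_{2j+1}(Y)\le4b_j$.

Next, (4) gives $|\ell P|\le m+\omega_m/\mu=2m$. A second application of (4) gives $\tau_{2m}(Y)\le2m\,b_m$.

Let $u_1,u_2,\dots$ be ordered eigenvectors of $Y$, and let $\Pi$ project on the first $2m$ of them. The triangle inequality gives
$$\|\Delta\|_{(2d)}\le\sum_{i\le2m}\|\Delta u_i\|+\sqrt{2d}\,\|\Delta(1-\Pi)\|_{\rm HS}.$$
By Jensen's inequality and $d\le2m$,
$$\mathbb E\|\Delta\|_{(2d)}\le\sum_{i\le2m}\sqrt{\lambda_i(Y)}+\sqrt{2d\,\tau_{2m}(Y)}\le4\sum_{j<m}\sqrt{b_j}+\sqrt8\,m\sqrt{b_m}.$$
The middle expression also dominates $\sqrt{\operatorname{tr}Y}$. As $(b_j)$ is nonincreasing, (7) follows.

*Proof of (8).* Put $S_n=C_n+C_0+\mu$. Since $\mathbb E\operatorname{tr}\Delta=0$,
$$\mathbb E\operatorname{tr}\big[\Delta^2(1-\Delta)^{-1}\big]=\mathbb E\operatorname{tr}\big[\Delta(1-\Delta)^{-1}\big]=\mathbb E\operatorname{tr}\big[(C-C_n)S_n^{-1}\big].$$
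We use an exchangeability argument familiar from ridge regression (see Mourtada and Rosasco, 2022). Draw one more observation $X_{n+1}$ and set
$$\Sigma=\sum_{i\le n+1}\varphi_{X_i}\otimes\varphi_{X_i}+nC_0+\nu .$$
Define $h_i$ and $g_i$ as in Lemma 2.1(ii). By the Sherman–Morrison formula,
$$g_i=\big\langle\varphi_{X_i},(\Sigma-\varphi_{X_i}\otimes\varphi_{X_i})^{-1}\varphi_{X_i}\big\rangle .$$
Hence $\mathbb E\operatorname{tr}CS_n^{-1}=n\,\mathbb Eg_{n+1}$. Also $nS_n\le\Sigma$, so $\operatorname{tr}C_nS_n^{-1}\ge\sum_{i\le n}h_i$. Exchangeability and the identity $g_i-h_i=g_ih_i$ now give
$$\mathbb E\operatorname{tr}\big[(C-C_n)S_n^{-1}\big]\le\mathbb E\sum_{i\le n+1}g_ih_i=\mathbb E\int_0^\infty H(u)\,du,\qquad H(u)=\sum_{i:\,g_i>u}h_i .$$

Let $J(u)$ be the number of indices $j<m$ with $8\omega_j/\nu>u$. If $J(u)<m$, Lemma 2.1(ii) with $j=J(u)$ gives $H(u)\le2J(u)$. If $J(u)=m$, then (4) gives $H(u)\le m+(n+1)\omega_m/\nu\le3m$. So $H\le3J$ everywhere, and integration proves (8) in the plain case.

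In the augmented case $g_i\le v(X_i)\le1$, so the integral stops at $u=1$. It is then at most $3\sum_{j<m}\min\{1,8\omega_j/\nu\}\le24\sum_{j<m}b_j$. □

**Theorem 3.3.** *Assume (A), and let $N_n$ project on the orthogonal complement of the leading subspace of $C_n+C_0$. For every $P$,*
$$\mathbb E\langle N_n,C\rangle-\mathbb E\,\tau_d(C_n)\le\begin{cases}14\,\Phi+62\,\Theta&\text{in the plain case,}\\ 251\,\Phi&\text{in the augmented case.}\end{cases}$$

*Proof.* Apply Lemma 3.1 with $T=C+C_0$ and $T'=C_n+C_0$. By (6), we may take $\kappa=1$ in the plain case. In the augmented case we may take $\kappa=4$, because $L\le12m\le3n$. The projector $N$ is deterministic, so
$$\mathbb E\langle N_n,C-C_n\rangle\le(\kappa+1)\mu\,\mathbb EF(\Delta)\le(\kappa+1)\mu\sum_{j<m}\big(7\sqrt{b_j}+24b_j\big).$$

In the plain case, $\langle N_n,C_n\rangle=\tau_d(C_n)$. The inequality $\sqrt b\le\min\{1,\sqrt b\}+b$ gives the claim.

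In the augmented case, $b_j\le\sqrt{b_j}$, so the last display is at most $155\,\Phi$. By (3), (6) and Lemma 2.2, every probability $Q$ satisfies
$$\tau_d(C_Q+C_0)\le\tau_d(C_Q)+4L\mu\le\tau_d(C_Q)+96\,\Phi.\tag{9}$$
It remains to note that $\langle N_n,C_n\rangle\le\tau_d(C_n+C_0)$. □

### 3.3 Eigenvalues of the Gram matrix

The next result concerns the ordinary Gram matrix. The landmarks appear only in its proof.

**Theorem 3.4.** *Assume (A) and $n\ge4d$. For every $P$,*
$$0\le\tau_d(C)-\mathbb E\,\tau_d(C_n)\le251\,\Phi,\qquad\mathbb E\,|\tau_d(C_n)-\tau_d(C)|\le513\,\Phi .$$

*Proof.* The lower bound follows from concavity. The first upper bound follows from $\tau_d(C)\le\langle N_n,C\rangle$ and the augmented case of Theorem 3.3.

For the last bound, let $N$ be associated with $C+C_0$ as above. By (9),
$$\tau_d(C_n)\le\langle N,C_n\rangle\le\langle N,C_n-C\rangle+\tau_d(C)+96\,\Phi .$$
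By (2), $\langle\varphi_x,N\varphi_x\rangle\le5\mu\,\ell(x)$. Hence (7) bounds the standard deviation of $\langle N,C_n\rangle$ by $35\,\Phi$. Thus $Z=\tau_d(C_n)-\tau_d(C)$ satisfies $\mathbb EZ_+\le131\,\Phi$, and we conclude with $|Z|=2Z_+-Z$. □

## 4 Application to Kernel PCA

### 4.1 Uncentered Case

The true and empirical reconstruction errors of a subspace $V$ are
$$R(V)=\mathbb E\|\varphi_X-\Pi_V\varphi_X\|^2=\langle\Pi_{V^\perp},C\rangle,\qquad R_n(V)=\langle\Pi_{V^\perp},C_n\rangle .$$
The minimum of $R$ over $\mathcal V_d$ is $\tau_d(P)$. Kernel PCA returns the leading subspace $\widehat V_d$ of $C_n$. We compare
$$\mathcal R^{\rm PCA}_n(d)=\sup_P\big[\mathbb ER(\widehat V_d)-\tau_d(P)\big]\quad\text{and}\quad\mathcal R^*_n(d)=\inf_{\widehat V}\sup_P\big[\mathbb ER(\widehat V)-\tau_d(P)\big].$$
The suprema range over all probabilities on $\mathcal X$. The infimum ranges over all estimators with values in $\mathcal V_d$. These may be randomized and may depend on $k$ and $\mathcal X$.

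#### 4.1.1 Ordinary kernel PCA

**Theorem 4.1.** *Under (A), for all $n,d\ge1$ and every $P$,*
$$\mathbb ER(\widehat V_d)-\tau_d(P)\le\mathbb E\big[R(\widehat V_d)-R_n(\widehat V_d)\big]\le14\,\Phi_n(\lceil d/2\rceil)+62\,\Theta_n(\lceil d/2\rceil).$$

*Proof.* Use the plain case of Theorem 3.3, together with $R_n(\widehat V_d)=\tau_d(C_n)$ and $\mathbb E\tau_d(C_n)\le\tau_d(P)$. □

**Comments.** The choice $\omega_j=M$ recovers the order $M\sqrt{d/n}$ for $d\le n$. For the Gaussian kernel on a bounded set, both $\sum\omega_j$ and $\sum\sqrt{\omega_j}$ converge, and we obtain
$$\mathcal R^{\rm PCA}_n(d)\le c\,\Big(\frac{e^{-c'd^{1/D}}}{\sqrt n}+\frac1n\Big).$$
Once $d$ exceeds a multiple of $(\log n)^D$, the fast rate $1/n$ therefore holds uniformly over all distributions, whatever their eigengaps.

#### 4.1.2 Kernel PCA with landmarks

Let $\widetilde V_d$ be the output of kernel PCA applied to the $n+L$ points $X_1,\dots,X_n,z_1,\dots,z_L$. We call this procedure *augmented kernel PCA*.

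**Theorem 4.2.** *Under (A), for $n\ge4d$ and every $P$,*
$$\mathbb ER(\widetilde V_d)-\tau_d(P)\le251\,\Phi_n(\lceil d/2\rceil).$$

*Proof.* The subspace $\widetilde V_d$ is the leading subspace of $C_n+C_0$. Apply the augmented case of Theorem 3.3. □

**Comments.** The output still has dimension at most $d$, and it is compared with the best subspace of that dimension, with leading constant one. The only tuning parameter is $\nu=n\omega_m/m$. If $\nu\ge\omega_0$, there are no landmarks and the two procedures coincide.

#### 4.1.3 Lower bounds

Call an estimator *sample-spanned* if its output always lies in the span of $\varphi_{X_1},\dots,\varphi_{X_n}$. Kernel PCA is sample-spanned, and so are its Nyström approximations based on a subsample. Such estimators cannot profit from smoothness beyond a fixed floor.

**Proposition 4.3.** *Let $\delta_k=\sup_{x,y}\operatorname{dist}(\varphi_y,\mathbb R\varphi_x)^2$. For every $d\ge2$, every sample-spanned estimator has worst-case expected excess error at least $\delta_k/(4n)$.*

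*Proof.* Put mass $1/(2n)$ at $y$ and the remaining mass at $x$. Then $\tau_d(P)=0$. With probability at least $1/2$ the point $y$ is not observed, and the error is then at least $\operatorname{dist}(\varphi_y,\mathbb R\varphi_x)^2/(2n)$. □

The next theorem shows that our upper bounds are the best possible in terms of $(\omega_j)$. Its proof is in Appendix A.2.

**Theorem 4.4.** *For every positive nonincreasing sequence $(\omega_j)$, there is a kernel satisfying (A) such that, for all $n\ge4d$,*
$$\mathcal R_n^*(d)\ge c\,\Phi_n(2d),\qquad\mathcal R^{\rm PCA}_n(d)\ge c\,\big(\Phi_n(2d)+\Theta_n(d)\big),\qquad\sup_P\big[\tau_d(C)-\mathbb E\tau_d(C_n)\big]\ge c\,\Phi_n(2d),$$
*where $c>0$ is universal. If $\omega_{2j}\ge\rho\,\omega_j$ for all $j\ge1$ and some $\rho>0$, these bounds match Theorems 4.2, 4.1 and 3.4 up to constants depending only on $\rho$.*

#### 4.1.4 Sobolev kernels

In this subsection, $c_0$ and the constants implied by $\lesssim$ and $\asymp$ depend only on the kernel.

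**Theorem 4.5.** *Let $k$ be a Sobolev kernel of order $s>D/2$, let $\beta=2s/D-1$, and let $2\le d\le n/4$.*

*(i) If $\beta>2$ and $d\ge c_0\,n^{1/(\beta+1)}$, then*
$$\mathcal R^*_n(d)\asymp d^{-\beta}\Big(\frac dn\Big)^{1/\beta},\qquad\mathcal R^{\rm PCA}_n(d)\asymp\frac1n .$$

*(ii) If $\beta<2$, then $\mathcal R^*_n(d)\lesssim d^{-\beta}\sqrt{d/n}$. For $\beta=2$ this holds with an additional factor $\log(n/d)$. Conversely, if $k$ is the periodic kernel (5), $s$ is an integer and $d\ge c_0(\log n)^{D^2}$, then*
$$\mathcal R^*_n(d)\gtrsim\frac{d^{-\beta}\sqrt{d/n}}{\log^D(n/d)} .$$

*(iii) If $\beta<1$, then $\mathcal R_n^{\rm PCA}(d)\lesssim d^{-\beta}\sqrt{d/n}$. If $1<\beta<2$, then*
$$1/n\lesssim\mathcal R_n^{\rm PCA}(d)\lesssim d^{-\beta}\sqrt{d/n}+1/n .$$

*All the upper bounds on $\mathcal R_n^*(d)$ are attained by augmented kernel PCA.*

*Proof.* Put $j_*=d\,(d/n)^{1/\beta}$. With $\omega_j=c_k(j+1)^{-\beta}$, definition (1) gives
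$$\Phi\lesssim d^{-\beta-1}\int_0^d\min\big\{1,(j_*/t)^{\beta/2}\big\}\,dt .$$
The integral is of order $j_*$ if $\beta>2$, of order $j_*\log(n/d)$ if $\beta=2$, and of order $d\sqrt{d/n}$ if $\beta<2$. Moreover, $\Theta\lesssim1/n$ if $\beta>1$, and $\Theta\lesssim d^{1-\beta}/n$ if $\beta<1$. In case (i), taking $c_0\ge1$, we have $d^{-\beta}(d/n)^{1/\beta}\le1/n$.

Theorems 4.1 and 4.2 now give all the upper bounds. Proposition 4.3 gives the lower bounds of order $1/n$. The two lower bounds on $\mathcal R^*_n(d)$ are proved in Appendices A.3 and A.4. □

**Comments.** For the periodic kernels of integer order, the theorem exhibits three thresholds, up to logarithms and in the stated ranges of $d$.

- At $\beta=1/2$, the estimation error changes from increasing to decreasing in $d$.
- At $\beta=1$, kernel PCA ceases to be minimax over the whole range of $d$. For $\beta>1$ and $d$ proportional to $n$, it loses a factor of order $n^{\beta-1}$.
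- At $\beta=2$, the exponent of $n$ in the minimax rate changes from $1/2$ to $1/\beta$. Below this threshold our hard examples have many nearly equal eigenvalues. Above it, they contain rare isolated atoms, on which an estimator must spend dimensions without knowing which of them are present.

The floor $1/n$ for kernel PCA is not an artifact of samples of rank less than $d$. For a Sobolev kernel, spread the mass at $x$ in Proposition 4.3 uniformly over a very small ball away from $y$. A sample that misses $y$ then has rank $n$, and $\tau_d(P)$ is arbitrarily small. By (12) below, $\varphi_y$ stays at a fixed distance from the span of that sample.

### 4.2 Recentered Case

Let $\overline C$ be the centered covariance operator of $\varphi_X$, and let $\overline R(V)=\langle\Pi_{V^\perp},\overline C\rangle$. Centered kernel PCA returns the leading subspace $\widehat W_d$ of the unbiased sample covariance $\overline C_n$.

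Define features on $\mathcal X^2$ by $\varphi'_{(x,y)}=(\varphi_x-\varphi_y)/\sqrt2$. Since
$$\varphi'_{(x,y)}\otimes\varphi'_{(x,y)}\le\varphi_x\otimes\varphi_x+\varphi_y\otimes\varphi_y,$$
they satisfy (A) with the sequence $(2\omega_j)$. For $n\ge8d$, let $C_0'$ be the landmark operator of Section 3.2 for these features and the sample size $n'=\lfloor n/2\rfloor$. Let $\widetilde W_d$ be the leading subspace of $\overline C_n+C_0'$.

**Theorem 4.6.** *There is a universal constant $c$ such that, under (A) and for every $P$,*
$$\mathbb E\overline R(\widehat W_d)-\tau_d(\overline C)\le c\,(\Phi+\Theta)\quad(n\ge2),\qquad\mathbb E\overline R(\widetilde W_d)-\tau_d(\overline C)\le c\,\Phi\quad(n\ge8d).$$

*Proof.* For the features $\varphi'$, the operator $\overline C$ is the uncentered covariance of $P\otimes P$. The operator $\overline C_n$ is the uncentered covariance of the uniform measure on the pairs $(X_i,X_j)$ with $i\ne j$. Hence (6), (9) and Lemma 3.1 apply to them.

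Furthermore, $\overline C_n$ is the average, over permutations of the sample, of empirical operators built from $n'$ disjoint pairs (Hoeffding, 1963). Disjoint pairs are i.i.d. Since $F$ is convex, $\mathbb EF(\Delta)$ is at most its value for an i.i.d. sample of $n'$ pairs.

The proof of Theorem 3.3 therefore goes through with $(2\omega_j)$ and $n'$ in place of $(\omega_j)$ and $n$. We conclude using $\mathbb E\tau_d(\overline C_n)\le\tau_d(\overline C)$ and $n'\ge n/3$. □

## 5 Conclusion and Discussion

**Comparison with previous work.** The global bounds of Shawe-Taylor et al. (2005) and Blanchard et al. (2007) correspond to the choice $\omega_j=M$. The localized bound of the latter paper involves the inverse eigengap, which is not bounded uniformly over distributions. Theorems 4.1, 4.4 and 4.5 answer their question about the dependence on $d$ in the distribution-free sense. Theorem 4.6 shows that the improved upper bounds survive empirical centering.

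Reiß and Wahl (2020) and Milbradt and Wahl (2020) prove refined bounds for sub-Gaussian features, and Wahl (2021) proves minimax lower bounds for Gaussian ones. Even for a fixed bounded kernel, the sub-Gaussian constant is not uniform over distributions, as the example of Proposition 4.3 shows. El Hanchi et al. (2025) identify the asymptotic excess error under an eigengap, and give a finite-sample bound beyond a distribution-dependent sample size. For a particular distribution, such results can be smaller than our worst-case bounds.

Rudi, Canas and Rosasco (2013) and Sterge and Sriperumbudur (2022) bound the total reconstruction error for bounded kernels, up to multiplicative constants. For eigenvalues decaying as $j^{-\beta-1}$, their bounds level off at $(\log n/n)^{\beta/(\beta+1)}$. They assume this decay only for the distribution at hand. For a Sobolev kernel with $\beta\ne1$, Theorem 4.1 lowers that level to $n^{-\min(\beta,1)}$ for every distribution.

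The idea of using approximation properties of a kernel that hold for all measures is due, in this context, to Belkin (2018), who derived measure-independent eigenvalue decay from them. Here they are also applied to measures reweighted by their own leverage scores, and this is what controls the sampling error.

**Open issues.** For a given Sobolev kernel, we have no matching lower bound when $\beta>2$ and $d$ is below order $n^{1/(\beta+1)}$. When $\beta\le2$, our nearly matching bound is limited to periodic kernels of integer order and loses logarithms. In both regimes the hard examples require nearly equal eigenvalues, and their existence may depend on finer properties of the kernel than $(\omega_j)$. We have not determined the minimax rate for the Gaussian kernel.

It would also be useful to have sharp deviation bounds, and a choice of $\nu$ that adapts to the distribution. Finally, our bounds quantify the statistical cost of each dimension $d$, but do not by themselves provide a criterion for choosing it.

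## References

M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *Conference on Learning Theory*, 2018.

G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66:259–294, 2007.

A. El Hanchi, M. A. Erdogdu, and C. J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.

V. V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

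C. Milbradt and M. Wahl. High-probability bounds for the reconstruction error of PCA. *Statistics and Probability Letters*, 161, 2020.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

M. Reiß and M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. *Annals of Statistics*, 48:1098–1123, 2020.

A. Rudi, G. D. Canas, and L. Rosasco. On the sample complexity of subspace learning. In *Advances in Neural Information Processing Systems*, 2013.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

J. Shawe-Taylor, C. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory*, 51:2510–2522, 2005.

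N. Sterge and B. Sriperumbudur. Statistical optimality and computational efficiency of Nyström kernel PCA. *Journal of Machine Learning Research*, 23, 2022.

M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

## A Additional proofs

### A.1 Proofs for Section 2

*Proof of Lemma 2.1.* (i) Let $Q'$ be the restriction of $Q$ to $\{\ell>2\omega_j/t\}$. Since $S\ge C_{Q'}+t$, (4) gives
$$\int\ell\,dQ'\le\operatorname{tr}\big[C_{Q'}(C_{Q'}+t)^{-1}\big]\le j+\frac{|Q'|\,\omega_j}{t}\le j+\frac12\int\ell\,dQ' .$$

(ii) Put $b=\omega_j/t$ and $I=\{i:g_i>8b\}$. If $b\le1/4$, every $i\in I$ has $h_i>8b/(1+8b)>2b$. The claim then follows from (i) applied to $Q=\sum_i\delta_{x_i}$.

If $b>1/4$, we show that $r=|I|\le2j$, which suffices because $h_i<1$. Suppose that $r>2j$. Let $\gamma_1\ge\dots\ge\gamma_r$ be the eigenvalues of $(k(x_i,x_{i'})/t)_{i,i'\in I}$. Then $\sum_{i\in I}h_i\le\sum_l\gamma_l/(1+\gamma_l)$, and (4) gives $\sum_{l>j}\gamma_l\le rb$. By Jensen's inequality,
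$$\frac r{1+8b}>\sum_{i\in I}(1-h_i)\ge\sum_{l>j}\frac1{1+\gamma_l}\ge\frac{r-j}{1+rb/(r-j)}\ge\frac r{2+4b}.$$
This forces $b<1/4$, a contradiction. □

*Proof of Lemma 2.2.* Let $j$ be the first index with $\omega_j\le\nu/4$. Since $\omega_m/\nu=m/n\le1/4$, we have $j\le m$. Whenever no deletion is possible, (4) gives
$$L/3\le\sum_lv(z_l)\le j+L\omega_j/\nu\le j+L/4,$$
so $L\le12j$. The list therefore never has more than $12j+1$ entries.

Consider the potential $(4/7)^L\det(\Sigma_0/\nu)$. Appending $x$ multiplies the determinant by $1+v(x)>2$. Deleting $z_l$ multiplies it by $1-v(z_l)>2/3$. Each step thus multiplies the potential by more than $8/7$. The potential starts at one, and by Hadamard's inequality it never exceeds $(1+\omega_0/\nu)^{12j+1}$. So the procedure stops, with $\sup v\le1$ and $L\le12j$.

Finally, each of the first $j$ terms of $\Phi$ exceeds $\mu/2$. Hence $L\mu\le12j\mu\le24\,\Phi$. □

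### A.2 Proof of Theorem 4.4

All our minimax lower bounds use a standard Bayesian reduction. Draw $P$ from a finitely supported prior, and let $\bar P$ be its posterior mean given the sample. The error $R(V)$ is linear in $P$, so every estimator has posterior expected error at least $\tau_d(\bar P)$. Therefore
$$\mathcal R^*_n(d)\ge\mathbb E\,\tau_d(\bar P)-\mathbb E\,\tau_d(P).\tag{10}$$

Suppose, as in Assouad's method, that $P=P_\sigma$ is affine in a uniform sign vector $\sigma$. Then $\bar P=P_{\bar\sigma}$, where $\bar\sigma$ is the posterior mean of $\sigma$. The number $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of the sample given $\sigma_j=1$ and given $\sigma_j=-1$. Convexity, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathbb E|\bar\sigma_j|\le\max\sqrt{n\,\chi^2(P_\sigma,P_{\sigma'})/2},\tag{11}$$
where the maximum is over sign vectors that differ only in coordinate $j$.

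**The kernel.** Take $\mathcal X=\{*,0,1,2,\dots\}$, with $\varphi_*=0$ and $\varphi_j=\sqrt{\omega_j}\,e_j$ for an orthonormal sequence $(e_j)$. Projecting on $e_0,\dots,e_{j-1}$ shows that (A) holds.

**The minimax bound.** Put
$$a=\frac{\omega_{2d}}{8d},\qquad p_j=\frac a{\omega_j}\le\frac1{8d}\quad(j<2d),\qquad\varepsilon_j=\frac14\min\big\{1,(np_j)^{-1/2}\big\}.$$
For $\sigma\in[-1,1]^d$, let $P_\sigma$ give mass $p_j(1+\varepsilon_j\sigma_j)$ to each $j<d$ and mass $p_j$ to each $j$ with $d\le j<2d$. The remaining mass, which is at least $1/2$, goes to $*$.

The covariance of $P_\sigma$ has eigenvalues $a(1+\varepsilon_j\sigma_j)$ for $j<d$, together with $d$ copies of $a$. Hence
$$\tau_d(P_\sigma)=da-a\sum_{j<d}\varepsilon_j\max\{-\sigma_j,0\}.$$
Flipping the sign $\sigma_j$ gives $\chi^2\le7\varepsilon_j^2p_j\le7/(16n)$, so $\mathbb E|\bar\sigma_j|\le1/2$ by (11). Since $\mathbb E\bar\sigma_j=0$, (10) yields
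$$\mathcal R_n^*(d)\ge\frac a2\sum_{j<d}\varepsilon_j\big(1-\mathbb E|\bar\sigma_j|\big)\ge\frac1{16}\sum_{j<d}\min\Big\{a,\sqrt{\frac{a\omega_j}n}\Big\}\ge\frac{\Phi_n(2d)}{128}.$$

**Kernel PCA.** Give mass $1/(2n)$ to each of $0,\dots,d-1$ and the rest to $*$. Then $\tau_d(P)=0$, and each of these $d$ points is missed with probability at least $1/2$. Thus $\mathcal R_n^{\rm PCA}(d)\ge\Theta_n(d)/4$. Combine this with $\mathcal R_n^{\rm PCA}(d)\ge\mathcal R_n^*(d)$.

**Eigenvalue sums.** Take $P=P_\sigma$ with $\sigma=0$. The operator $C_n$ is diagonal, with entries $\hat a_j=\omega_jP_n(\{j\})$ of mean $a$ for $j<2d$. Since $\tau_d(C_n)\le\sum_{j<d}\min\{\hat a_j,\hat a_{d+j}\}$,
$$\tau_d(C)-\mathbb E\tau_d(C_n)\ge\frac12\sum_{j<d}\mathbb E|\hat a_j-\hat a_{d+j}|\ge\frac12\sum_{j<d}\mathbb E|\hat a_j-a| .$$
The last step holds because $\mathbb E[\hat a_{d+j}-a\mid\hat a_j]$ and $\hat a_j-a$ have opposite signs.

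A centered binomial variable $Z$ with variance $w$ satisfies $\mathbb EZ^4\le3w^2+w$. Hölder's inequality then gives $\mathbb E|Z|\ge w/\sqrt{3w+1}$. Hence $\mathbb E|\hat a_j-a|\ge c\min\{a,\sqrt{a\omega_j/n}\}$, which proves the third bound.

Finally, under the doubling condition, $2d\le4m$ gives $\omega_{2d}/(2d)\ge\rho^2\mu/4$. Therefore $\Phi_n(2d)\ge\rho^2\Phi_n(m)/4$. □

### A.3 The minimax lower bound in Theorem 4.5(i)

Constants in this subsection and the next depend only on the kernel.

**Step 1: the points.** A smooth bump $f$ of radius $r\le1/4$ with $f(x)=1$ has $\|f\|^2\lesssim r^{D-2s}$. It is orthogonal to $\varphi_y$ whenever $|x-y|\ge r$. Therefore
$$\operatorname{dist}\big(\varphi_x,\operatorname{span}\{\varphi_y:|x-y|\ge r\}\big)^2\gtrsim r^{2s-D}.\tag{12}$$

Let $K\ge1$ be an integer, to be chosen later. Place $2d$ *common* points in the slab $\{0\le x_1\le1/4\}$, with separation of order $d^{-1/D}$. Place $K$ *rare* points in the slab $\{1/2\le x_1\le3/4\}$, with separation of order $K^{-1/D}$. By (12), the squared distance from a feature to the span of all the others is at least $c_1d^{-\beta}$ for a common point, and at least $c_1K^{-\beta}$ for a rare point.

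For a measure $Q$ on these points, let $A=(\sqrt{Q(x)Q(y)}\,k(x,y))$ be its weighted Gram matrix, indexed by its support. It has the same nonzero eigenvalues as $C_Q$. By the Schur complement formula, $1/(A^{-1})_{xx}$ equals $Q(x)$ times the squared distance from $\varphi_x$ to the span of the other features in the support.

Let $Q_0$ be uniform on the common points, with total mass between $1/2$ and $1$. Its matrix $A_0$ satisfies
$$\frac{d}{\lambda_d(A_0)}\le\operatorname{tr}A_0^{-1}\le\frac{8d^{\beta+2}}{c_1}.$$
Hence $\lambda_d(C_{Q_0})\ge a:=c_1d^{-\beta-1}/8$.

**Step 2: covering all rare points is expensive.** Let $Q_1$ give mass $p'=\eta K^\beta d^{-\beta-1}$ to each rare point. We claim that, for a sufficiently small constant $\eta$,
$$\tau_d(Q_0+Q_1)-\tau_d(Q_0)\ge\frac{c_1\eta}4\,K\,d^{-\beta-1}.\tag{13}$$

Let $(\lambda_l,u_l)$ be the ordered eigenpairs of the weighted Gram matrix $A$ of $Q=Q_0+Q_1$. The singular value decomposition gives $\sqrt{Q(x)}\,\varphi_x=\sum_l\sqrt{\lambda_l}\,u_l(x)f_l$, where the $f_l$ are orthonormal eigenvectors of $C_Q$. Since $\lambda_d\ge a$, (4) gives, for every $j$,
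$$\sum_{x\text{ rare}}\sum_{l\le d}u_l(x)^2\le2\operatorname{tr}\big[C_{Q_1}(C_Q+a)^{-1}\big]\le2j+\frac{2Kp'\omega_j}{a}.$$
Take $j=\lfloor K/8\rfloor$, so that $\omega_j\le c_k8^\beta K^{-\beta}$. For small $\eta$, the right-hand side is at most $K/2$. The numbers $\theta_x=\sum_{l>d}u_l(x)^2$ therefore have average at least $1/2$ over the rare points.

Let $V$ be the leading subspace of $C_Q$. For a rare point $x$, the Cauchy–Schwarz inequality gives
$$p'\|\Pi_{V^\perp}\varphi_x\|^2=\sum_{l>d}\lambda_lu_l(x)^2\ge\frac{\theta_x^2}{(A^{-1})_{xx}}\ge\theta_x^2\,c_1\eta\,d^{-\beta-1}.$$
Sum over the rare points and use $\sum_x\theta_x^2\ge K/4$. Since $\tau_d(Q)\ge\tau_d(Q_0)+\langle\Pi_{V^\perp},C_{Q_1}\rangle$, this proves (13).

**Step 3: the prior.** Let $c_2$ be such that $\mu\le c_2d^{-\beta-1}$, and fix an integer $r\ge16c_2/(c_1\eta)$. Set
$$J=\big\lfloor c_3\,(d^{\beta+1}/n)^{1/\beta}\big\rfloor,\qquad K=rJ,\qquad p=rp'=\eta\,r^{\beta+1}J^\beta d^{-\beta-1}.$$
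Choose $c_3\le1$ small enough that $p\le1/(2n)$. Then choose $c_0$ in the theorem large enough that $J\ge1$. Since $J\le d\le n$, we have $Jp\le1/2$.

Give $Q_0$ total mass $1-Jp$. Draw a uniform $J$-subset $I$ of the rare points, and let $P=Q_0+p\sum_{x\in I}\delta_x$. By (3) and (6),
$$\tau_d(P)\le\tau_d(Q_0)+c_2Jd^{-\beta-1}.$$

Let $U$ be the number of points of $I$ absent from the sample. Then $\mathbb EU=J(1-p)^n\ge J/2$. The posterior of $I$ is uniform on the $J$-subsets containing the observed rare points. So $\bar P$ gives every rare point mass at least $pU/K$, that is, $\bar P\ge Q_0+(U/J)Q_1$. Monotonicity and concavity of $\tau_d$, together with (13), give
$$\mathbb E\tau_d(\bar P)\ge\tau_d(Q_0)+\frac{c_1\eta}8\,rJ\,d^{-\beta-1}\ge\tau_d(Q_0)+2c_2Jd^{-\beta-1}.$$
By (10), $\mathcal R^*_n(d)\ge c_2Jd^{-\beta-1}\gtrsim d^{-\beta}(d/n)^{1/\beta}$. □

### A.4 The minimax lower bound in Theorem 4.5(ii)

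We create many nearly equal eigenvalues by lowering the mass at well-separated points of a grid. The construction imitates impurity states in lattice models.

Let $G$ be the Gram matrix of (5) on the regular grid of $N=q^D$ points, and put $H=N^{-\beta}G^{-1}$. Lemma B.1 provides constants $b,B,\alpha>0$ such that
$$H_{xx}\ge b,\qquad\|H\|_*:=\max_x\sum_y|H_{xy}|\,e^{\alpha|x-y|}\le B.$$
Here $|x-y|$ is the periodic sup-distance, counted in grid steps. The norm $\|\cdot\|_*$ is submultiplicative, and it dominates the operator norm of a symmetric matrix.

**Step 1: parameters.** Let $\eta>0$ be a small constant, to be fixed at the end. Put $\varepsilon=\eta\sqrt{d/n}$. Choose an integer $\Lambda\asymp\log(n/d)$ such that
$$\delta:=2Be^{-\alpha\Lambda}\le\eta\,\varepsilon .$$
Put $\gamma=(2\Lambda)^{-D}/4$. Let $q$ be the least integer with $q^D\ge(1+\gamma)d$, and set $J=N-d$.

If $c_0$ is large enough, the assumption $d\ge c_0(\log n)^{D^2}$ ensures $q\ge\max\{\Lambda,D/\gamma\}$. Since $N\le(q-1)^D+DN/q$, we obtain
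$$\gamma d\le J\le2\gamma N,\qquad N\le2d .$$
The grid contains $\lfloor q/\Lambda\rfloor^D\ge4\gamma N\ge2J$ points at mutual distance at least $\Lambda$. Let $U$ consist of $2J$ of them, grouped into $J$ pairs. Let $O$ be the rest of the grid.

**Step 2: the distributions.** For $0<\lambda\le1$, define the matrix
$$T(\lambda)=\lambda H_{UU}+\lambda^2H_{UO}(4B-\lambda H_{OO})^{-1}H_{OU}.$$
Since $0\le H_{OO}\le B$, we have
$$\lambda(4B-H_{OO})^{-1}\le(4B-\lambda H_{OO})^{-1}\le(4B-H_{OO})^{-1},$$
and therefore
$$\lambda^3T(1)\le T(\lambda)\le\lambda T(1).\tag{14}$$
A Neumann series gives $\|T(1)\|_*\le2B$. Hence the diagonal entries $t_x$ of $T(1)$ lie in $[b,2B]$, and its off-diagonal part has operator norm at most $\delta$. We take $\eta\le\min\{1/4,b/2\}$, so that $\delta\le\varepsilon/4$, $\varepsilon\le b/2$ and $T(1)\ge b/2$.

For $\sigma\in[-1,1]^J$, define weights $w_x=4B$ on $O$ and $w_x=t_x+u_x$ on $U$. Here $u$ takes the values $\varepsilon\sigma_j$ and $-\varepsilon\sigma_j$ on the two points of the $j$-th pair. The total weight $Z$ does not depend on $\sigma$, and $bN\le Z\le4BN$. Set $P_\sigma(x)=w_x/Z$ and $W=\operatorname{diag}(w)$.

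Let $\zeta_1\le\zeta_2\le\cdots$ be the eigenvalues of $H^{-1/2}WH^{-1/2}$. They are proportional to those of the weighted Gram matrix, and
$$\tau_d(P_\sigma)=\frac{N^{-\beta}}Z\sum_{i\le J}\zeta_i .$$

**Step 3: the small eigenvalues.** The number of $\zeta_i$ below $\lambda$ equals the number of negative eigenvalues of $W-\lambda H$. For $0<\lambda\le1$, the block of this matrix indexed by $O$ is positive definite. So this number equals the number of negative eigenvalues of the Schur complement $W_{UU}-T(\lambda)$. By (14),
$$\operatorname{diag}(u)-\delta+\tfrac b2(1-\lambda)\ \le\ W_{UU}-T(\lambda)\ \le\ \operatorname{diag}(u)+\delta+6B(1-\lambda).\tag{15}$$

If $\sigma$ is a sign vector, take $\lambda=1-\varepsilon/(12B)$. The right-hand side of (15) then has $J$ negative entries, so
$$\sum_{i\le J}\zeta_i\le J\Big(1-\frac\varepsilon{12B}\Big).$$

For general $\sigma$, let $s_i$ be the $i$-th largest of the numbers $|\sigma_j|$. At $\lambda=1-\frac2b(\varepsilon s_i+\delta)$, the left-hand side of (15) has at most $i-1$ negative entries. Hence $\zeta_i\ge\lambda$; this is trivially true as well when $\lambda\le0$. Summing over $i$,
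$$\sum_{i\le J}\zeta_i\ge J-\frac2b\sum_{j\le J}\big(\varepsilon|\sigma_j|+\delta\big).$$

**Step 4: conclusion.** Flipping one sign gives $\chi^2\le16\varepsilon^2/(b^2N)$. By (11), $\mathbb E|\bar\sigma_j|\le3\eta/b$. Insert the two estimates of Step 3 in (10):
$$\mathcal R^*_n(d)\ge\frac{N^{-\beta}}{Z}\,J\varepsilon\Big[\frac1{12B}-\frac{2\eta}b\Big(\frac3b+1\Big)\Big].$$
For small $\eta$ the bracket is at least $1/(24B)$. The right-hand side is then at least a constant times $\gamma\,d^{-\beta}\sqrt{d/n}$, and $\gamma\asymp\log^{-D}(n/d)$. □

## B Inverse Gram Matrices on a Grid

Exponential localization of the following kind is classical in spline theory (see Hangelbroek, Narcowich and Ward, 2010). We include a proof for the case we use.

**Lemma B.1.** *Let $k$ be the kernel (5) with integer $s>D/2$. Let $G$ be its Gram matrix on the regular grid of $N=q^D$ points, where $q\ge2$, and let $H=N^{-\beta}G^{-1}$. There are $b,B,\alpha>0$, depending only on $s$ and $D$, such that $H_{xx}\ge b$ for all $x$ and $\|H\|_*\le B$.*

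*Proof.* The matrix $G$ is circulant. Its eigenvalue at the frequency $\xi\in\{0,\dots,q-1\}^D$ is $N^{-\beta}/g(\xi/q)$, where $g$ is the periodic function
$$g(\theta)=\Big[\sum_{l\in\mathbb Z^D}\big(q^{-2}+|\theta+l|^2\big)^{-s}\Big]^{-1}.$$
Thus $H_{xx}$ is the average of the values $g(\xi/q)$. The function $g$ is positive, and it is bounded below uniformly in $q$ when $\theta_1\in[1/4,3/4]$. At least a third of the frequencies satisfy this condition, which gives the constant $b$.

Next write $g=u/(1+uv)$, with
$$u=(q^{-2}+\theta\cdot\theta)^s,\qquad v=\sum_{l\ne0}\big(q^{-2}+(\theta+l)\cdot(\theta+l)\big)^{-s}.$$
Since $s$ is an integer, $u$ is a polynomial. Consider complex $\theta$ with $\operatorname{Re}\theta\in[-3/4,3/4]^D$ and $|\operatorname{Im}\theta|\le1/8$. For $l\ne0$,
$$\operatorname{Re}\big[(\theta+l)\cdot(\theta+l)\big]\ge\tfrac34\,|\operatorname{Re}\theta+l|^2 .$$
As $2s>D$, both $u$ and $v$ are holomorphic and bounded on this region, uniformly in $q$.

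For real $\theta$ we have $1+uv\ge1$. By Cauchy's estimates, $|1+uv|\ge1/2$ whenever $\operatorname{Re}\theta\in[-2/3,2/3]^D$ and $|\operatorname{Im}\theta|$ is below a fixed positive constant. By periodicity, $g$ extends to a bounded holomorphic function on a strip around $\mathbb R^D$, with width and bound independent of $q$. Its Fourier coefficients therefore satisfy $|\hat g(l)|\le c\,e^{-2\alpha|l|_\infty}$ for some $c,\alpha>0$.

Indexing the grid by $(\mathbb Z/q\mathbb Z)^D$, we have $H_{xy}=\sum_{l\equiv y-x}\hat g(l)$. Hence $\|H\|_*\le\sum_l|\hat g(l)|\,e^{\alpha|l|_\infty}$, which is bounded independently of $q$. □
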